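# A conditional lower bound on the smoothed complexity of local minimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonconvex quadratic function on the intersection of a symmetric cone with an affine subspace $Ax=b$. The quadratic term, the linear term and $b$, but not $A$, are perturbed by Gaussian noise of size $\sigma$. Assuming the hardness of learning with errors and an exponential-time hypothesis for local search, we show that for some $\gamma>0$ no algorithm finds a point within distance $\epsilon$ of a local minimizer in time $\mathrm{poly}(n,1/\sigma)\,\epsilon^{-\gamma}$, where $n$ is the input size. Under these assumptions, therefore, local minimization does not have polynomial smoothed complexity. The cones used are products of half-lines and three-dimensional second-order cones.

**Key words.** Symmetric cone, nonconvex optimization, smoothed complexity, local search.

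## 1 Introduction

For convex problems over symmetric cones, the number of interior-point iterations is logarithmic in the accuracy [F]. Faybusovich and Lu [FL], extending work of Ye, treated nonconvex quadratic objectives. Their algorithm reaches an $\epsilon$-KKT point or an $\epsilon$-minimizer in a number of iterations proportional to $\epsilon^{-1}\ln\epsilon^{-1}$. In the worst case a logarithmic bound is unlikely. Already over polytopes, finding a local minimizer is NP-hard [AZ] and finding a KKT point is CLS-complete [FGHS]. See also [KPP].

These hard instances depend on degeneracy or on exponentially precise data. A random perturbation destroys such precision, and it almost surely makes every local minimizer nondegenerate [DIL]. Perturbation also explains the efficiency of the simplex method [ST] and of local search for Max-Cut [ER, ABPW]. One may therefore hope that a local minimizer of a perturbed problem can be computed in time polynomial in $n$, $1/\sigma$ and $\ln(1/\epsilon)$.

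We show that this is false under two complexity assumptions, when all data except the matrix $A$ are perturbed (Theorem 2.1). The bound applies to all algorithms. We know of no earlier bound of this kind for local minimization with both the objective and the right-hand side perturbed.

The closest precedent is the smoothed hardness of Nash equilibria [CDT], which follows from hardness at inverse-polynomial accuracy. Here stationarity at such accuracy is easy, so the difficulty must be placed far below the level of the noise. Our instances measure their own perturbation, cancel it, and use the precision gained to repeat the process on a smaller scale.

Several tools are borrowed. Repeated reflections appear in [BN], and alternating copies of a circuit are standard in local search reductions [SY]. The combination of a correlation-intractable hash function [PS] with list decoding is due to [HLR].

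## 2 Symmetric cones and smoothed complexity

Let $V$ be a Euclidean Jordan algebra, $\overline\Omega$ its cone of squares and $\Omega$ the interior of this cone [FK]. We need only direct sums of copies of $\mathbb R$ and of the algebra of symmetric $2\times2$ matrices. The cone of the latter is the three-dimensional second-order cone. Consider

$$(P)\qquad \min\ \tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\in\overline\Omega .$$

The nominal data are rational, have absolute values at most 1 and have encoding length $n$. Independent $N(0,\sigma^2)$ variables are added to the entries of $b$, $c$ and $Q$, subject to the symmetry of $Q$. The instance is *admissible* for $\sigma$ if, with probability at least $0.99$, the perturbed feasible set meets $\Omega$ and lies in the unit ball.

A *$\gamma$-solver* is a randomized algorithm that receives $\sigma$ and $\epsilon$, reads binary digits of the perturbed data, and stops in time $O((n/\sigma)^{C_0}\epsilon^{-\gamma})$ for some constant $C_0$. For every admissible instance it must return a point within distance $\epsilon$ of a local minimizer of the perturbed problem, with probability at least $1/2$ over the noise and its own coins.

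We reduce from the generic local search problem.

**(LS)** Given circuits of size at most $m$ computing $\mathrm{succ}:\{0,1\}^{m_1}\to\{0,1\}^{m_1}$ and $\mathrm{val}:\{0,1\}^{m_1}\to\{0,\dots,W-1\}$, where $m_1\le m$, find $z$ with $\mathrm{val}(\mathrm{succ}(z))\le\mathrm{val}(z)$.

Iterating $\mathrm{succ}$ solves (LS) in $W$ steps. Our assumptions are as follows.

**(H1)** Learning with errors, with the polynomial parameters used in [PS], is hard for circuits of polynomial size.

**(H2)** For some $\gamma_0>0$, no randomized algorithm solves (LS) in time $m^{O(1)}W^{\gamma_0}$.

Assumption (H2) is a local search analogue of the exponential-time hypothesis for PPAD [BPR].

**Theorem 2.1.** *Assume (H1) and let $\gamma>0$. If a $\gamma$-solver exists for products of half-lines and three-dimensional second-order cones, then (LS) can be solved in randomized time $m^{O(1)}W^{6\gamma}$. Hence, under (H1) and (H2), there is no $(\gamma_0/6)$-solver, and no solver with running time polynomial in $n$, $1/\sigma$ and $\ln(1/\epsilon)$.*

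We need two known results. Assumption (H1) is used only through the first.

**Lemma 2.1** [PS]. *Under (H1) there is a fixed power $\lambda$ of $m$ with the following property. For every polynomially bounded $s=s(m)$ there is a keyed function $h$ from words of any prescribed length at most $s$ to $\{0,1\}^\lambda$. Sampling a key and evaluating $h$ take time $(ms)^{O(1)}$, with an absolute exponent. If $f$ is a circuit of size at most $s$ fixed before the key, then a polynomial-size circuit that is given the key finds $z$ with $h(z)=f(z)$ only with probability $m^{-\omega(1)}$.*

**Lemma 2.2** [GS]. *Given $M$ points in $\mathbb F_k^2$, the polynomials of degree less than $\lambda$ that pass through more than $\sqrt{\lambda M}$ of them can be listed in time polynomial in $M$, $k$ and $\lambda$.*

## 3 The construction

Fix an integer $L\ge1$ and an instance of (LS), with $m$ a large power of 2. For an absolute constant $C$ chosen below, put

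$$H_L=\lambda^L,\qquad B_\ell=H_\ell^{C},\qquad H_{\ell-1}=B_\ell^{200},\qquad G=B_0^{50},$$

$$w_\ell=G^{-\ell},\quad e_\ell=B_\ell^{-20},\quad \theta_\ell=B_\ell^{-19},\quad \delta_\ell=e_\ell w_\ell,\quad \mu_\ell=H_\ell^{-1/2},\quad k_\ell=H_\ell^6 .$$

Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $m\to\infty$ with $L$ fixed.

The problem is arranged in a tree of depth $L$. The children of a node of depth $\ell<L$ are indexed by $\mathbb F_{k_\ell}^2$. When a node $v$ of depth $\ell$ is fixed, we omit $\ell$ and use primes for depth $\ell+1$. For example, $e'=H^{-1/10}$.

### Equations

Each node owns some linear equations $a_r(x)=b_r$ in nonnegative scalars and positive semidefinite $2\times2$ matrices. An inequality stands for an equation with its own slack variable. The *variables of a node* are those that occur in its equations. Some are shared by a parent and a child. A *pair* $Y$ consists of two scalars $Y^\pm\geq 0$, and we write

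$$Y=Y^+-Y^-,\qquad \overline Y=Y^++Y^-.$$

Each node $v$ has a *size equation*: the sum of the traces of its variables is at most $10^3$ times their number. Let $T_v$ be the left-hand side, including the slack. The objective contains $KwT_v$, where $K$ is a large absolute constant. For every child $v'$, the node $v$ owns an equation $p_{v'}+\tilde p_{v'}=1$, and the objective contains $Kw'p_{v'}$.

For every equation $r$ of a proper descendant, $v$ owns a *converter*. Define $d$ by $4\delta2^{-d}=\delta'/2$. The converter has pairs $X_j=X_j^{v,r}$ and scalars $Z_j$, $0\le j\le d$, subject to

$$X_{j+1}=2\overline X_j-1\quad(j<d),\qquad \overline X_j-Z_j\le1-\mu,\qquad Z_j\le\mu. \tag{3.1}$$

An equation $r$ of $v$ enters the system $Ax=b$ as the row

$$w\,\bigl(a_r(x)-b_rp_v\bigr)+\sum_{u}4\delta_{\mathrm{depth}(u)}X_0^{u,r}=\beta_r. \tag{3.2}$$

Here $u$ runs over the proper ancestors of $v$, $p_{\rm root}=1$, and $\beta_r$ is the noise. We call $a_r(x)-b_r$ the *error* of the equation.

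### Ports, blocks and folds

A *port* of $v$ is a pair $y$ with the equation $\overline y=1$. The parent of $v$ also imposes $\overline y\le9/8$. A *bit* is an expression $(1+y)/2$. Each variable $z$ among $X_j^\pm$, $Z_j$, $\tilde p_{v'}$ is *read*: it gets four ports and the equation $z=y_1+y_2+y_3+y_4$.

Below we define a polynomial $\Psi$ in the ports, in which a read variable stands for the sum of its ports. It is a sum of *terms*. A term is $\pm\omega$, with $\omega>0$, times a product of at most three factors in distinct ports. Each factor is a bit, the complement of a bit, or a port. A term involves one node, or a node and one child, and the higher node owns it. The *energy* $N_y=4^{-\kappa}$ of a port is the least power of 4 that is at least $10^3$ times the total weight $\omega$ of the terms containing it.

Each term gets a *block*. Let $y_1,y_2,y_3$ be its ports, with missing ones replaced by 0. For each $\varsigma\in\{\pm1\}^3$ put $s=5+\sum\varsigma_iy_i$ and take matrices $U,U'$ with

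$$U_{11}=1,\qquad U_{12}=s,\qquad U'_{11}=s,\qquad U'_{12}=U_{22}.$$

The objective contains $\alpha_\varsigma U_{22}+\alpha'_\varsigma U'_{22}$. Without errors, the least values of $U_{22}$ and $U'_{22}$ are $s^2$ and $s^3$. Summation over $\varsigma$ gives

$$\sum\varsigma_1s^2=80y_1,\qquad\sum\varsigma_1\varsigma_2s^2=16y_1y_2,\qquad\sum\varsigma_1\varsigma_2\varsigma_3s^3=48y_1y_2y_3,$$

and $\sum(s^2+s^3)=128\sum y_i^2+\text{const}$. Hence we can choose $\alpha_\varsigma,\alpha'_\varsigma\in[\omega/2,2\omega]$ so that the block represents its term plus $128\omega\sum y_i^2$, up to a constant. We give each port one more block, with zero term and $\omega$ of order $N_y$, so that all blocks together represent

$$\Psi+\tfrac12\sum_y(1-\theta)N_y\,y^2+\text{const}. \tag{3.3}$$

Here $\theta$ is taken at the depth of $y$.

Each port $y$ of $v$ also gets a chain of pairs $Y_\kappa=y,Y_{\kappa-1},\dots,Y_0$. Put $f_i=e+5e(\kappa-i)$. For $i<\kappa$, the $i$-th *fold* consists of

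$$\overline Y_{i+1}\le1+f_{i+1}+2e,\qquad 2\overline Y_i-Y_{i+1}=1+f_{i+1}+5e. \tag{3.4}$$

It is owned by the deepest node on the path from $v$ to the root whose depth $j$ satisfies $w_j\ge4^{-i}$. The objective contains

$$-\tfrac12Y_0^2+\tfrac12\sum_{i<\kappa}\Lambda_i\overline Y_i,\qquad \Lambda_i=4^{-i}(1+f_0+ie). \tag{3.5}$$

The terms $-Y_0^2/2$ are the only nonlinear terms of the nominal objective. All its linear costs are nonnegative.

### The polynomial $\Psi$

Circuits consist of constants and NAND gates with distinct inputs. Each gate has its own bit, and all outputs are gates. The violation of a NAND gate $g$ with inputs $a,b$ is $ab+(1-g)(3-2a-2b)$. That of a constant is $g$ or $1-g$. A violation is 0 if the gate is correct and lies in $\{1,3\}$ otherwise.

For a circuit $\mathcal C$ with violations $\phi_1,\dots,\phi_M$ in topological order, put

$$\mathrm{viol}(\mathcal C)=\sum_i\phi_i,\qquad \mathrm{Ev}(\mathcal C)=\sum_{j=0}^M\pi_j\Bigl(7\sum_{i\le j}\phi_i+\phi_{j+1}-4\Bigr).$$

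Here $\pi_0=1$, $\phi_{M+1}=0$, and the other $\pi_j$ are new bits. We write $\mathrm{dist}$ for the Hamming distance, regarded as a bilinear polynomial. A node contributes three kinds of summands to $\Psi$. Leaves contribute only the third kind.

**(i) Converters.** Each converter has *digits* $a_0,\dots,a_{d-1}$ and *locks* $u_1,\dots,u_d$, all of which are bits. Put $u_0=1$, $D_d=0$ and

$$D_j=a_jX_j^-+(1-a_j)X_j^+\quad(j<d),\qquad\tau_j=4\delta2^{-j}H^{-2}.$$

The converter contributes

$$\sum_{j=0}^d\tau_j(Z_j+u_jF_j),\qquad F_j=\sum_{i<j}(H^3D_i+HZ_{i+1})+D_j-2(d+1-j). \tag{3.6}$$

The *state* of a child $v'$ is the list of digits and locks of the converters of $v$ that serve the subtree of $v'$.

**(ii) The selector.** The node has a *stored word*, with one bit for each bit in the states of its children. Let $\mathrm{dist}_{v'}$ be the distance between the stored and the actual state of $v'$.

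A circuit $\mathcal C$ applies $h$ to the stored word and regards the result as the coefficients of a polynomial over $\mathbb F_k$. Its output $\chi_{v'}$ is 1 exactly for the $k$ children on the graph of this polynomial, which we call *selected*. The products of $\chi_{v'}$ with the stored bits of $v'$ and with their complements are also gates, so that $\chi_{v'}\mathrm{dist}_{v'}$ can be written as a quadratic polynomial. With a new bit $t$, the selector contributes $w'$ times

$$tS+B^{-1}\sum_{v'}\mathrm{dist}_{v'}+B^{-2}\mathrm{Ev}(\mathcal C), \tag{3.7}$$

where

$$S=B\Bigl(\mathrm{viol}(\mathcal C)+\sum_{v'}\chi_{v'}\mathrm{dist}_{v'}\Bigr)+H^{-3}\sum_{v'}\mathrm{dist}_{v'}+H\sum_{v'}\chi_{v'}\Bigl(\tilde p_{v'}+\sum_r\overline X_d^{\,v,r}\Bigr)-kH^2 .$$

In the last sum $r$ runs over the equations in the subtree of $v'$.

We use one independent key for each depth, with $s=H^{O(1)}$ in Lemma 2.1 large enough for the decoding circuits of Lemma 5.5. Keys enter as constant gates, so they affect only $c$.

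**(iii) Counters.** Put $\Phi(z)=\infty$ if $z$ solves (LS), and $\Phi(z)=\mathrm{val}(z)$ otherwise. Modify $\mathrm{succ}$ so that it fixes solutions. Then $\Phi(\mathrm{succ}(z))\ge\Phi(z)+1$.

The node has counters of weights $E=w'B^{4i}$, $i=1,\dots,J$, where $J$ is maximal with $w'B^{4J}\le w/B$. The *subordinate* of counter $i>1$ is counter $i-1$. The subordinates of counter 1 are the top counters of the children. The input $I$ of a counter is the output of its superior. The top counter of the root has a fixed input.

Each counter has a *gain* $\Gamma=(B/4-1)\Gamma_0$. Here $\Gamma_0$ is the gain of its subordinates, or 1 if there are none. Put

$$g(z)=\frac4B\min\Bigl\{\frac B4-1,\ \Bigl\lfloor\frac{\max\{0,\Phi(z)-\Phi(I)\}}{\Gamma_0}\Bigr\rfloor\Bigr\},$$

with $g(z)$ maximal when $\Phi(z)=\infty$.

The counter has a register $R^0$ holding one word, and a register $R^1$ holding one word for each subordinate. A circuit $\mathcal C^0$ computes the word $O^0$ that is the better of $R^0$ and $I$ according to $\Phi$. This is the output of the counter. A circuit $\mathcal C^1$ computes the successor $O^1$ of the best word in $R^1$. Each $\mathcal C^i$ also computes $g^i=g(O^i)$ as a binary fraction.

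Let $O^{\rm sub}$ list the outputs of the subordinates. If there are none, $R^1$ holds one word and $O^{\rm sub}=O^0$. With a new bit $t$, the counter contributes $E$ times

$$\begin{aligned}&(1-t)\bigl(2\,\mathrm{viol}(\mathcal C^0)-g^0-B^{-1}\bigr)+t\bigl(2\,\mathrm{viol}(\mathcal C^1)-g^1+B^{-2}\mathrm{dist}(R^0,O^1)\bigr)\\&\qquad+B^{-3}\mathrm{Ev}(\mathcal C^0)+B^{-8}\mathrm{dist}(R^1,O^{\rm sub})+B^{-9}\mathrm{Ev}(\mathcal C^1).\end{aligned} \tag{3.8}$$

### Size and scaling

Let $n_\ell$ count the variables, equations and terms in a subtree rooted at depth $\ell$. For large $m$, the numbers $d$, $\kappa$, $J$ and $\log_2\Gamma$ are at most $m$. Induction from the leaves gives $n_\ell\le H_\ell^{O(1)}$, and we choose $C$ so that $n_\ell\le B_\ell^{1/10}$. In particular $n_{\ell+1}\le H_\ell^{1/2000}$.

All weights and energies at depth $\ell$ lie in $[w_{\ell+2},w_\ell/4]$. Since $\tau_d=H^{-2.1}w'/2$, inspection of (3.6)–(3.8) gives

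$$N_y\le B^2\tau_j,\qquad N_y\le B^2w',\qquad N_y\le B^{1/2}E \tag{3.9}$$

for the ports of level $j$ of a converter, of the selector (including those of $\tilde p_{v'}$), and of a counter, respectively.

The coordinate of $V$ corresponding to a variable is that variable multiplied by its *scale* $w_\ell$, where $\ell$ is the least depth of a node to which it belongs. In these coordinates all data are $O(n_0)$. If all $|\beta_r|\le1$, the size equations, taken in order of depth, confine the feasible set to a ball of radius $O(n_0^2)$.

Take $\sigma=G^{-8}$. Rescale the coordinates and the objective by suitable powers of $n_0$, and multiply the rows by $\sigma m/\delta_0$. Then all data are at most 1, and the ball above lies in the unit ball. We continue to work in the original scale, where the $\beta_r$ are independent $N(0,\delta_0^2/m^2)$ variables. With probability $1-o(1)$ the following holds, and we assume it whenever we study a local minimizer.

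**(N)** All $|\beta_r|\le\delta_0/2$, and on the feasible set the perturbation of the objective has gradient and Hessian of norm at most $G^{-7}$.

## 4 Optimality conditions

Call a node *accurate* if every equation owned by it or by an ancestor has error at most $e_j$ in absolute value, where $j$ is the depth of the owner. If the errors in (3.4) are at most $e$, then $\overline Y_{i+1}\le1+f_{i+1}+3e$, and therefore

$$0<\overline Y_i\le1+f_i . \tag{4.1}$$

In particular, the upper bound on $\overline Y_i$ in fold $i-1$ is inactive if its owner is accurate.

**Lemma 4.1.** *Prescribe errors of size at most $e$ for the equations of $v$, and values in $[-1/4,1/4]$ for all $X_0^{v,r}$. Then the equations of $v$ have a solution in which all $p_{v'}$ and all variables of proper descendants vanish. This solution respects the upper bounds imposed by an accurate parent.*

*Proof.* In the converters take $\overline X_j=1/2$ and $Z_j=0$. Divide each reading equally among its four ports, and put $y=0$ for the other ports. In the folds take $Y_i^+=Y_i^-$, which is possible by (4.1). Give the blocks their least values. All traces are then less than $10^3$, so the size equation can be satisfied. The last assertion follows from (4.1) and $\overline y\le1+e$. ☐

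Applied to the root, the lemma shows that (3.2) is solvable whenever all $|\beta_r|\le\delta_0$. Under (N) the right-hand side is therefore interior to $A\overline\Omega$, and so it belongs to $A\Omega$. Thus the instance is admissible.

From now on $x$ is a local minimizer of the perturbed problem. A *motion* is a smooth feasible curve starting at $x$. Its *cost* is the initial derivative of the objective, which must be nonnegative.

**Lemma 4.2.** *Let $v$ be accurate.*

*(a) Each bit of $v$ is within $e$ of 0 or 1.*

*In (b) and (c), evaluate $\Psi$ with the bits of accurate nodes rounded and their readings replaced by the variables read.*

*(b) Flipping a bit of $v$ with port $y$ decreases $\Psi$ by at most $O(\theta N_y)$.*

*(c) Let read variables $z$ of $v$ move with velocities $\dot z$. Let pairs $Y$ shared with children move without violating the upper bounds imposed by $v$. Then the ports, blocks, folds and size slacks of $v$ and its ancestors can follow, preserving the errors of their equations, at a cost of at most*

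$$\sum_z\Bigl(\frac{\partial\Psi}{\partial z}\dot z+O(\theta N_z)|\dot z|\Bigr)+O(w')\sum_Y\bigl(|\dot Y^+|+|\dot Y^-|\bigr).$$

*Here $N_z$ is the common energy of the four ports of $z$, and the constants do not depend on $K$.*

*Proof.* The variables of $v$ have scale at most $G^3$ times any weight or energy of $v$. The variables of fold $i$, and the slacks that follow them, have scale at most $G^34^{-i}$. By (N), the noise changes their cost coefficients by at most $G^{-4}$ times the corresponding weight, energy or $4^{-i}$. This is negligible in what follows.

*Blocks.* In an accurate node, all $U_{22}$ and $U'_{22}$ have their least values. Otherwise we could decrease one of them, together with its copy, and increase the size slack, at negative cost. Since $1.5\le s\le8.5$, all traces are less than $10^3$. Hence the size slack is positive and absorbs any small motion, with $T_v$ unchanged.

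We keep blocks at their least values. The cost of a block, as a function of its ports, then differs from its ideal value by $O(e\omega)$ in the $C^2$ norm. The blocks containing a port $y$ of $v$ belong to $v$ or to its parent, and have total weight $O(N_y)$. So the first two derivatives of their cost in $y$ agree with those of (3.3) up to $O(eN_y)$.

*Folds, first order.* Suppose folds $0,\dots,i-1$ have accurate owners. We claim that they can follow a unit velocity of $Y_i$, in either direction, at cost at most $\Lambda_i$. For $i=0$ this holds because $|Y_0|\le\Lambda_0$.

If $Y_{i+1}$ increases, increase both parts of $Y_i$ at rate $1/4$. This leaves $Y_i$ fixed and costs $\Lambda_i/4$. If $Y_{i+1}$ decreases, decrease a positive part of $Y_i$ at rate $1/2$. Such a part exists by (4.1), and by induction the cost is at most $-\Lambda_i/4+\Lambda_i/2=\Lambda_i/4$. In both cases the noise in this fold adds less than $e4^{-i-1}=\Lambda_{i+1}-\Lambda_i/4$. This proves the claim.

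*Folds, second order.* Suppose that both parts of a port $y$ of $v$ are positive. Move $y$ at unit rate, and in each fold move one positive part. This is possible in both directions. Then $Y_i$ moves at rate $2^{i-\kappa}$, so (3.5) has second derivative $-N_y$. The velocity in $V$ has squared norm $O(G^6N_y)$, and only blocks and size slacks accelerate. Since $\Psi$ is multilinear, the second derivative of the objective is

$$-N_y+(1-\theta)N_y+O(e+G^{-1})N_y<0 .$$

For a bit this contradicts local minimality, which proves (a).

The same argument applies to two ports of one reading that move in opposite directions, since $\Psi$ is then constant. So at least three ports of each reading equal $\pm1+O(e)$. The variable read lies in $[0,1+O(e)]$, so both signs occur.

*Conclusion.* Move a port from $y=\pm1+O(e)$ towards 0 at unit rate. The quadratic part of (3.3) gains $(1-O(\theta))N_y$, and the folds cost at most $\Lambda_\kappa\le(1+\theta)N_y$. The total cost is therefore at most $\dot y\,\partial\Psi/\partial y+O(\theta N_y)$. For a bit this gives (b).

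To follow a read variable, move a port that sits at the appropriate end. For a shared pair, use the claim on folds, with $\Lambda_i\le2w'$, and the bound $O(w')$ on the weights of the blocks containing it. This gives (c). ☐

We treat bits of accurate nodes as Boolean from now on. By (3.9), the quantities $O(\theta N_y)$ are at most $B^{-16}\tau_j$, $B^{-16}w'$ and $B^{-16}E$, respectively.

**Lemma 4.3.** *Suppose $\Psi$ contains $\omega\,\mathrm{Ev}(\mathcal C)$ for a circuit of an accurate node, and flipping any one gate changes the rest of $\Psi$ by $o(\omega)$. Then all gates are correct.*

*Proof.* The coefficient of $\pi_j$ is at most $-1$ if the first $j$ gates are correct, and at least 3 otherwise. By Lemma 4.2(b), $\pi_j=1$ exactly in the first case. Flipping the first incorrect gate would then decrease $\mathrm{Ev}(\mathcal C)$ by at least 1, contrary to Lemma 4.2(b). ☐

Note also that flipping an input changes $\mathrm{Ev}(\mathcal C)$ by $O(n_\ell^2)=o(B)$.

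## 5 Cancelling the perturbation

We first define the values that the converters ought to take. They depend only on $\beta$. Start with $\beta_r^{\rm root}=\beta_r$ and $p^*_{\rm root}=1$.

Suppose that $p_v^*$ and the residuals $\beta_r^v$ are defined for all equations $r$ in the subtree of $v$. The *canonical error* of an equation $r$ of $v$ is $\beta_r^v/w+b_r(p_v^*-1)$. For a child $v'$, let $p^*_{v'}-1$ be the canonical error of $p_{v'}+\tilde p_{v'}=1$.

Now let $r$ be an equation in the subtree of $v'$, and let $\eta_j$ be the canonical errors of the equalities in (3.1) for its converter in $v$. Put

$$X_0^*=\frac{\beta_r^v}{4\delta},\qquad X_{j+1}^*=2|X_j^*|-1+\eta_j,\qquad s_j=\operatorname{sign}X_j^*,$$

$$X_d^\circ=0,\qquad X_j^\circ=\tfrac12s_j(X_{j+1}^\circ+1-\eta_j).$$

Then $|X_j^*-X_j^\circ|=2^{j-d}|X_d^*|$. The new residual is

$$\beta_r^{v'}=4\delta(X_0^*-X_0^\circ)=\pm\tfrac12\delta'X_d^*. \tag{5.1}$$

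The *correct state* of $v'$ has all locks equal to 1, and has $a_j=1$ exactly when $s_j=1$.

Call $v'$ *regular* if $|X_j^*|\ge3\mu$ for all such $r$ and all $j<d$. The root is regular by convention. A leaf is *safe* if it is regular. An inner node is *safe* if it is regular and at most $k^2/(8\lambda)$ of its children are unsafe.

**Lemma 5.1.** *The root is safe with probability $1-o(1)$.*

*Proof.* Fix $r$ and condition on all noise except $\beta_r$. The numbers $\eta_j$ in the converters for $r$ are then fixed, because they depend only on the noise in equations of proper ancestors of the owner of $r$.

At the root, $X_0^*$ has density at most $2m$. The map $X\mapsto2|X|-1+\eta$ has two branches of slope $\pm2$, so it does not increase the supremum of a density. By (5.1), passing to the next depth multiplies this supremum by at most 16. Thus a node of depth $\ell+1$ is irregular with probability at most $12\cdot16^Lm^2n_{\ell+1}\mu_\ell\le H_\ell^{-1/3}$.

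By Markov's inequality at each depth, the root is unsafe with probability at most $\sum_{\ell<L}(8\lambda)^{\ell+1}H_\ell^{-1/3}=o(1)$. ☐

We call the root *calibrated*. A child $v'$ of a calibrated node $v$ is *calibrated* if it is regular, $\tilde p_{v'}=0$, and $X_0^{v,r}=X_0^\circ$ for all $r$ in its subtree. By (3.2), the errors of a calibrated node are the canonical ones.

A calibrated node is accurate and has all $|\beta_r^v|\le\delta/2$. For the root this follows from (N). Suppose it holds for $v$, and let $v'$ be regular. Then $|X_0^*|\le1/8$, and induction on $j$ gives

$$|X_j^*|\le1-4\mu\qquad(0\le j\le d). \tag{5.2}$$

Hence $|\beta_r^{v'}|\le\delta'/2$, and the canonical errors of $v'$ are at most $e'/2+10^3n_{\ell+1}e\le e'$.

Backward induction gives $1-|X_j^\circ|\ge2^{j-d}-e$, while (5.2) gives $1-|X_j^\circ|\ge4\mu-2^{j-d}$. Averaging these bounds, we also obtain

$$|X_j^\circ|\le1-2\mu+e\quad(j\le d),\qquad s_jX_j^\circ\ge\mu-e\quad(j<d). \tag{5.3}$$

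In the next three lemmas $v$ is a calibrated inner node.

**Lemma 5.2.** *In the selector, $t=1$ and all gates are correct. Moreover $\mathrm{dist}_{v'}=0$ for the selected children, and $\sum_{v'}\mathrm{dist}_{v'}\le2kH^5$.*

*Proof.* Suppose $t=0$. On a stored bit, the second summand of (3.7) dominates the third, so all distances vanish. By Lemma 4.3 all gates are correct. Then $S\le O(kHn_{\ell+1})-kH^2<-1$, and flipping $t$ contradicts Lemma 4.2(b).

Hence $t=1$, and Lemma 4.2(b) gives $S\le o(1)$. All summands of $S$ except $-kH^2$ are nonnegative, and $B>2kH^2$. The assertions follow. ☐

**Lemma 5.3.** *A regular child $v'$ that is not selected has the correct state.*

*Proof.* Since $\chi_{v'}=0$, flipping a digit or lock changes the selector's contribution by at most $2H^{-3}w'=o(\mu\tau_d)$. That contribution does not depend on the read variables that serve $v'$. Consider one converter serving $v'$, and let $j$ be the largest index with $u_j=1$.

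*Step 1: the closed locks.* Let $j\ge1$. Lemma 4.2(b) gives $F_j\le o(1)$. Since $F_{i-1}\le F_i-1+o(1)$, it also gives $u_i=1$ for all $i\le j$. For $i<j$ we get $D_i=O(mH^{-3})$ and $Z_{i+1}=O(m/H)=o(\mu)$. By (3.1),

$$\overline X_{i+1}\le1-\mu/2,\qquad \mu/5\le\overline X_i\le1-\mu/5\qquad(i<j).$$

In particular, for $i<j$ the part of $X_i$ other than $D_i$ is positive.

*Step 2: the converter can move.* Let $i\le j$. We claim that $X_i$ can move at unit rate in either direction, with the later levels following and $D_i,\dots,D_{j-1}$ fixed, at cost $O(mH\tau_i)$. If $j=0$, we claim this only for the direction towards $X_0^*$.

At each level below $j$, move the part other than $D$. At a level $l\ge j$, transfer mass between the two parts if possible. This leaves $\overline X_l$ and all later levels fixed. If it is impossible, then $X_l$ moves away from 0 and $\overline X_l=|X_l|$. In that case we increase the appropriate part, which forces $X_{l+1}$ to increase.

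In this last case $\overline X_l<1-\mu/3$. For $l=j$ this follows from Step 1, or from $|X_0^*|\le1/8$ if $j=0$. It persists at later levels because $X_{l+1}\le2\overline X_l-1+e$. So the inequalities of (3.1) can always be maintained by moving $Z_l$ and the slacks.

Level $l$ moves at rate $O(2^{l-i})$, and the variables that move there have coefficients $O(H\tau_l)$ in (3.6). Lemma 4.2(c) now proves the claim.

*Step 3: the subtree vanishes.* Put $\Sigma=w'p_{v'}+\sum_uw_{\mathrm{depth}(u)}T_u$, where $u$ runs over the subtree of $v'$. Shrink $p_{v'}$ and all variables of the subtree proportionally, and move each $X_0^{v,r}$ with velocity $X_0^*-X_0$. This preserves the rows (3.2) of the subtree. These rows also show that $4\delta|X_0^*-X_0|=O(n_{\ell+1})\Sigma$.

The linear costs decrease at rate at least $K\Sigma$. By Lemma 4.2(c), the shared pairs and $\tilde p_{v'}$ cost $O(\Sigma)$. By Step 2, the converters cost $O(mn_{\ell+1}^2/H)\Sigma=o(\Sigma)$. The noise on the subtree also costs $o(\Sigma)$. For $K$ large, this forces $\Sigma=0$. Hence $X_0=X_0^*$.

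*Step 4: the locked levels are exact.* Suppose $D_i>0$ for some $i<j$. Decrease both parts of $X_i$ at unit rate, and apply Step 2 at level $i+1$. This gains at least $H^3\tau_{i+1}$ and costs $O(mH\tau_i)$, which is impossible. So $D_i=0$ for $i<j$.

It follows that $X_i=X_i^*$ for $i\le j$, and that the digits $a_0,\dots,a_{j-1}$ are correct. Also $Z_i=0$ for $i<j$, since otherwise (5.2) would allow us to decrease $Z_i$.

*Step 5: all locks are closed.* Suppose $j<d$, and let $\xi=\min(X_j^+,X_j^-)$. Move each level $l\ge j$ linearly towards the point where $Z_l=0$ and $X_l^\pm$ are the positive and negative parts of $X_l^*$. This is feasible by (5.2). It gains at least $\tau_j\xi+\sum_{l\ge j}\tau_lZ_l$ and loses $O(B^{-16}\tau_j)$. Hence $\xi$, $Z_j$ and $Z_{j+1}$ are $O(B^{-16})$.

Since $|X_j^*|\ge3\mu$, Lemma 4.2(b) applied to $a_j$ gives $D_j=\xi$. Therefore $F_{j+1}\le-1+o(1)$, and flipping $u_{j+1}$ contradicts Lemma 4.2(b). So $j=d$. ☐

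**Lemma 5.4.** *A regular selected child $v'$ with the correct state is calibrated.*

*Proof.* Call $\tilde p_{v'}$, and the variables $D_j$ ($j<d$) and $X_d^\pm$ of all converters serving $v'$, *defects*. Put

$$\Delta=w'\tilde p_{v'}+4\delta\sum_r\Bigl(\sum_{j<d}2^{-j}D_j+2^{-d}\overline X_d\Bigr).$$

The derivative of $\Psi$ in each defect is at least $H/2$ times its coefficient in $\Delta$. The defects determine $p_{v'}$ and the remaining parts of the $X_j$ affinely, through

$$\overline X_j=\tfrac12(X_{j+1}+1-\eta_j),\qquad X_j=s_j(\overline X_j-2D_j).$$

In particular $4\delta2^{-j}|X_j-X_j^\circ|\le2\Delta$. So it suffices to prove that $\Delta=0$.

Suppose $\Delta>0$, and let $\rho=\mu\delta'/100$. Define a target point by multiplying all defects by $-\rho/\Delta$. At the target, $X_j$ and $\overline X_j$ are within $\mu/25$ of $X_j^\circ$ and $|X_j^\circ|$. By (5.3), the parts that are not defects are positive, and we may take all $Z_j=0$.

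At the target, the residuals in the subtree of $v'$ are at most $\delta'/2+2\rho$. The errors of $v'$ are at most

$$e'/2+2\rho/w'+10^3n_{\ell+1}(e+\rho/w')\le e'.$$

Hence Lemma 4.1 provides target values for the variables of the subtree.

Move linearly towards the target, and let the ports, blocks and folds of $v$ and its ancestors follow as in Lemma 4.2(c). The motion is feasible for a short time, because the defects shrink proportionally and all other target values lie in their cones. Its cost consists of the following parts.

- The defects gain at least $H(\Delta+\rho)/2$, and no $Z_j$ increases.
- The change of $p_{v'}$ and the terms $O(\theta N_z)|\dot z|$ cost $O(\Delta+\rho)$. For $z=Z_j$ such a term is covered by the decrease of $\tau_jZ_j$.
- The linear costs of the subtree, including the gradient of the noise at $x$, are nonnegative at $x$ and $O(n_{\ell+1}w')$ at the target.
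- The shared pairs cost $O(n_{\ell+1}w')$.

Since $H\rho=H^{0.4}w'/100$, the total is negative, which is a contradiction. ☐

**Lemma 5.5.** *Assume (H1). Consider any algorithm that runs in time polynomial in $m$ on our instance. The following event has probability $o(1)$: the output is within $G^{-L-1}$ of a local minimizer at which some safe calibrated inner node has no safe calibrated child.*

*Proof.* Let $v$ be such a node, and let $z$ be its stored word. Let $\mathcal B(z)$ be the set of children that are unsafe or whose state, as stored in $z$, is not correct. By Lemmas 5.2 and 5.3,

$$|\mathcal B(z)|\le\frac{k^2}{8\lambda}+k+2kH^5\le\frac{k^2}{2\lambda}.$$

By Lemmas 5.2 and 5.4, all $k$ selected children lie in $\mathcal B(z)$. So $h(z)$ occurs in the list that Lemma 2.2 produces from $\mathcal B(z)$.

Let $f_{v,i}(z)$ be the $i$-th entry of this list that has coefficients in $\{0,1\}$, or 0 if there is none. For fixed $\beta$, this function is computed by a circuit of size $H^{O(1)}$, in which the correct states and the unsafe children are hardwired. The circuit does not depend on the keys.

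Ports have scale at least $G^{-L}$, and the rescaling factor of Section 3 is $o(G)$. Hence $z$ can be recovered by rounding the output. Now fix the noise, the coins and the keys of the other depths. For each $v$ and $i$ we obtain a polynomial-size circuit that tries to solve $h(z)=f_{v,i}(z)$. By Lemma 2.1 it succeeds with probability $m^{-\omega(1)}$. There are only polynomially many pairs $(v,i)$. ☐

## 6 Reduction from local search

**Lemma 6.1.** *If a path from the root to a leaf consists of accurate nodes, then every counter on it satisfies $\Phi(O^0)\ge\Phi(I)+\Gamma$.*

*Proof.* We use induction from the bottom, applying Lemma 4.2(b) to (3.8).

Suppose $t=1$. On the bits of $R^0$, the distance term dominates $B^{-3}\mathrm{Ev}(\mathcal C^0)$, so $R^0=O^1$. Apart from $\mathrm{Ev}(\mathcal C^0)$, the gates of $\mathcal C^0$ affect only the terms of subordinates and the distance terms that compare a register with $O^0$. These have total weight $o(B^{-3}E)$. By Lemma 4.3, $\mathcal C^0$ is correct, so $g^0\ge g(O^1)$. Flipping $t$ gives

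$$2\,\mathrm{viol}(\mathcal C^1)-g^1\le-g^0-B^{-1}+o(B^{-1}).$$

Since $g^1<1$, the circuit $\mathcal C^1$ is correct. But then $g^1=g(O^1)\le g^0$, which contradicts this inequality.

Hence $t=0$, and $\mathcal C^1$ is correct by Lemma 4.3. On $R^1$, the distance term dominates $B^{-9}\mathrm{Ev}(\mathcal C^1)$. So $R^1$ contains the output of the subordinate on the path, or $O^0$ if there is no subordinate. By induction, or by the property of $\mathrm{succ}$,

$$\Phi(O^1)\ge\Phi(O^0)+\Gamma_0. \tag{6.1}$$

Flipping $t$ now gives

$$2\,\mathrm{viol}(\mathcal C^0)-g^0-B^{-1}\le-g^1+o(B^{-1}).$$

So $\mathcal C^0$ is correct and $\Phi(O^0)\ge\Phi(I)$. Moreover $g^1\le g^0$, because both are multiples of $4/B$. In view of (6.1), this is possible only if $g^0$ is maximal, which is the assertion. ☐

*Proof of Theorem 2.1.* Suppose a $\gamma$-solver exists, and choose $L$ with $45C_0+5\le\gamma(L+1)$.

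At every depth $B^{4J}>G/B^5\ge G^{0.9}$, so $(B/4-1)^J\ge B^{0.9J}\ge G^{1/5}$. Thus the top counter of the root has gain at least $G^{(L+1)/5}$. Given an instance of (LS) of size $m_0$, take the least sufficiently large power of two $m\ge m_0$ with $G^{(L+1)/5}\ge W$. This is possible because $G$ is a fixed power of $m$.

Construct the problem of Section 3, and run the solver with $\sigma=G^{-8}$ and $\epsilon=G^{-L-1}$. The digits of the noise are sampled on demand, with negligible statistical error. The running time is polynomial in $m$, so Lemma 5.5 applies.

With probability at least $1/2-o(1)$, the solver succeeds, (N) holds, the root is safe, and the event of Lemma 5.5 does not occur. The local minimizer near the output then has a path of calibrated nodes from the root to a leaf. By Lemma 6.1, the output $O^0$ of the top counter of the root satisfies $\Phi(O^0)\ge W$. So $\Phi(O^0)=\infty$, and $O^0$ solves (LS). It is obtained by rounding, and it can be checked.

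Since $n\le G$, the total time is at most a constant times

$$G^{9C_0+1+\gamma(L+1)}\le\bigl(G^{(L+1)/5}\bigr)^{6\gamma}.$$

By the choice of $m$, this is at most a polynomial in $m_0$ times $W^{6\gamma}$. Finally, a solver that is polynomial in $\ln(1/\epsilon)$ is a $\gamma$-solver for every $\gamma>0$. ☐

The reduction is summarized below.

**Algorithm 6.1.** Choose $L$ and $m$ as in the proof of Theorem 2.1.

1. Sample the keys and construct the problem of Section 3.
2. Perturb $Q$, $c$ and $b$ with $\sigma=G^{-8}$, and run the solver with $\epsilon=G^{-L-1}$.
3. Round the output of the top counter of the root. If it solves (LS), stop. Otherwise return to step 1.

## 7 Concluding remarks

The proof uses only two consequences of local minimality. Feasible curves have nonnegative first derivative, and two-sided feasible curves have nonnegative second derivative. Theorem 2.1 therefore also applies to approximating points that satisfy just these conditions. It says nothing about points that merely have a small KKT residual, such as those produced in [FL].

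Two restrictions are essential to the argument. The matrix $A$ is not perturbed, so that the converters measure fixed quantities. Second-order cones supply the smooth blocks in Lemma 4.2. We do not know whether the theorem holds when $A$ is perturbed as well, or when the cone is the nonnegative orthant.
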